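# Edge Density and the Sample Complexity of Connected Graphlets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many independently sampled connected $k$-vertex subgraphs are needed to learn the graphlet distribution of a graph to a fixed small $\ell_1$ error. The usual histogram needs $2^{(1/2+o(1))k^2}$ samples in the worst case. For graphs of arbitrary size and edge density at least $\rho$, we show that the optimal worst-case number is
$$2^{(1+o(1))\,k\sqrt{\log_2(1/\rho)/2}}\qquad\text{whenever }\log^2k\ll\log(1/\rho)\ll k^2 .$$
An explicit formula gives the leading exponent at all smaller densities as well. The same exponent governs the number of bits needed to store the distribution. Our estimator is not computationally efficient, and the saving disappears if the samples are first hashed at random into $2^{o(k^2)}$ bins.

**Keywords:** Graphlet Kernel, Sample Complexity, Sparse Graphs, Metric Entropy, Hashing

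## 1. Introduction

A graphlet kernel represents a graph by the distribution of its induced subgraphs on $k$ vertices. Larger subgraphs describe the graph in more detail, but there are $2^{k^2/2-O(k\log k)}$ of them up to isomorphism. All logarithms in this paper are to base two.

**Keeping the representation small** Shi et al. (2009) made larger graphlets usable by sampling them and hashing the resulting stream. Their benchmark graphs are sparse, so their experiments sample *connected* subgraphs. They point out that, as $k$ grows, the sample covers only a tiny part of the set of graphlets.

**Keeping the sample small** Hashing reduces the memory needed for the counts. It does not tell us when the sample is large enough to describe the graph. Additive bounds in the Euclidean norm do not settle this, since for large $k$ the entire distribution can have a negligible Euclidean norm. We use the $\ell_1$ norm, which is the largest error of any linear score with weights in $[-1,1]$. The standard guarantee in this norm asks for about as many samples as there are graphlets.

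Without an assumption on the graph that guarantee cannot be improved. A disjoint union of connected $k$-vertex graphs can have any rational graphlet distribution. Such unions are extremely sparse, however, and this suggests asking how the cost depends on the edge density.

**Our Contribution** We determine the leading exponent of the worst-case sample complexity, at fixed small error, for every density $\rho$ with $\log(1/\rho)\gg\log^2k$. It is
$$\max\Big\{\sum_i\min\big(t_i^2/2,\ \log(1/\rho)\big)\ :\ t_i\ge0,\ \sum_it_i\le k\Big\}.\tag{1}$$
The histogram therefore has the optimal exponent only for densities of $2^{-(1/2-o(1))k^2}$ and below.

The formula can be read as follows. A graph of density $\rho$ has room for about $1/\rho$ dense clusters. A 2-connected piece of a typical graphlet stays within one cluster. If the piece has $t$ vertices, it reveals at most $\min(t^2/2,\log(1/\rho))$ bits about which cluster this is. Cut vertices can combine clusters according to an arbitrary table, and that table has to be learned. Our upper bound shows that, in every graph, nothing else costs more than a factor $k^{O(k)}$. It needs no regularity of the degrees and no random graph model.

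**Outline** Section 2 reviews earlier work. Section 3 states the main theorem and sets up a decomposition of graphlets. The upper bound is proved in Section 4 and the lower bound in Section 5. Section 6 treats hashed samples, and Section 7 discusses what remains open.

## 2. Previous Work and Applications

**Graphlet Kernels** Pržulj (2007) compares networks through connected graphlets. Shervashidze et al. (2009) show that $O(a/\epsilon^2)$ samples give $\ell_1$ error $\epsilon$ with constant confidence, where $a$ is the number of graphlets. This is the closest earlier bound. It treats the target as an arbitrary distribution on $a$ symbols. Shi et al. (2009) and Dutta and Sahbi (2017) combine sampling with hashing. Yanardag and Vishwanathan (2014) improve on the histogram in experiments by smoothing across related graphlets.

**Sampling Algorithms** Bressan (2021) draws independent uniform connected graphlets in expected time $k^{O(k)}\log\Delta$ each, after preprocessing a graph of maximum degree $\Delta$. Samples of the kind we assume can thus be generated. We borrow from that work the idea of charging a graphlet to a vertex of large degree and comparing with the stars at that vertex. Bressan et al. (2026) estimate the distribution from a stream in the $\ell_\infty$ norm. Klusowski and Wu (2018) give minimax bounds for counting a single motif.

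**Soft Covering** A mixture can be approximated by a random selection of its components, with a number of components governed by mutual information (Wyner, 1975; Han and Verdú, 1993). Steinberg (1998) treats independently sampled inputs. Lemma 5 is a variant of these results, proved here in the form we need. The new work lies in deciding which parts of a graphlet to sample together and in bounding the information they carry.

**Minimum Distance Estimation** We pass from short descriptions to small samples by the method of Yatracos (1985). We use the following form (Devroye and Lugosi, 2001, Chapter 6). Given $M$ candidate distributions, one of which is within $\ell_1$ distance $\epsilon$ of $P$, one can select a candidate within $4\epsilon$ of $P$, with probability at least $2/3$, from $O(\epsilon^{-2}\log(2M))$ independent samples of $P$.

## 3. Graphlet Summaries

Let $G=(V,E)$ be a simple graph with $n$ vertices and at least one connected induced subgraph on $k$ vertices. Its *density* is $2|E|/n^2$. Denote by $P_G$ the distribution of the isomorphism class of a uniformly chosen connected induced $k$-vertex subgraph.

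**Definition 1** *The sample complexity $m(k,\rho,\epsilon)$ is the least positive number of independent samples from $P_G$ with which some estimator attains $\ell_1$ error at most $\epsilon$, with probability at least $2/3$, for every $G$ of density at least $\rho$. The storage complexity $s(k,\rho,\epsilon)$ is the least positive integer $s$ for which some list of $2^s$ distributions contains an $\epsilon$-approximation to every such $P_G$.*

**Main Result** Put $R=\log(1/\rho)$ and $\tau=\min(\sqrt{2R},k)$. Write $k=j\tau+t$ with $j$ an integer and $0\le t<\tau$, and define
$$\Psi=\tfrac12\,(j\tau^2+t^2).$$
By convexity, $\Psi$ equals the maximum in (1). It satisfies $k\tau/4\le\Psi\le k\tau/2$.

**Theorem 2** *There is an absolute constant $C$ such that, for all $k\ge3$, $0<\rho\le1/4$ and $0<\epsilon\le1/5$, both $\log m(k,\rho,\epsilon)$ and $\log s(k,\rho,\epsilon)$ lie between*
$$\Psi-Ck\big(\log k+\sqrt{\tau\log k}\big)\qquad\text{and}\qquad\Psi+C\big(k\log k+\log(1/\epsilon)\big).$$

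For fixed $\epsilon$, both error terms are $o(k\tau)$ once $\tau/\log k\to\infty$. This gives the following.

**Corollary 3** *Fix $0<\epsilon\le1/5$ and let $k\to\infty$ with $R/\log^2k\to\infty$. Then both complexities equal $2^{(1+o(1))\Psi}$. If also $R=o(k^2)$, they equal $2^{(1+o(1))k\sqrt{R/2}}$.*

For example, at $R=k$ the exponent is $k^{3/2}/\sqrt2$. At $R=k^2/8$ it is $k^2/4$, so the cost is still only about the square root of the number of graphlets.

We now prepare the upper bound. We shall describe $P_G$ to within $O(\epsilon)$, which suffices after rescaling $\epsilon$. Write $a\lesssim b$ if $a\le(k^k/\epsilon)^{C'}b$ for an absolute constant $C'$. The goal is a description with $\lesssim2^\Psi$ bits.

**Degrees** If $R\ge k^2/2$, then $\Psi=k^2/2$ and we can store a rounded copy of $P_G$. Assume that $R<k^2/2$, so that $R\le\Psi$. If the average degree $\bar d\ge\rho n$ is below $2k$, then $n<2k/\rho$ and $|E|<2k^2/\rho$, and we can store all edges. Assume therefore that $\bar d\ge2k$.

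For $x\in V^k$ let $G[x]$ be the graph on the *positions* $[k]=\{1,\dots,k\}$ in which $ij$ is an edge when $x_ix_j\in E$. Let $\Omega$ be the set of injective $x$ with $G[x]$ connected. It suffices to describe the law of $G[x]$ for uniform $x\in\Omega$.

Let $d_v$ be the degree of $v$. Counting stars and applying Jensen's inequality gives $|\Omega|\ge\sum_v(d_v-k)_+^{k-1}\ge nk^{k-1}$. Since $d_v\le2\max(d_v-k,k)$, we obtain
$$n\bar d^{\,k-1}\le\sum_vd_v^{k-1}\le2^k|\Omega|.\tag{2}$$

Put $D_0=\epsilon^{1/(k-1)}\bar d/(4k)$. By summing over spanning trees, at most $k^{k-2}nD_0^{k-1}\le\epsilon|\Omega|$ tuples have all their degrees at most $D_0$. Discard them.

The *scale* of a remaining tuple is the power of two $D$ for which its largest degree in $G$ lies in $(D/2,D]$. Thus $D_0<D<2n$. Define
$$V_D=\{v:d_v\le D\},\qquad U_D=\{v:D/2<d_v\le D\}.$$
The *root* $r$ of the tuple is the first position with $x_r\in U_D$.

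**Blocks and Units** The *blocks* of $F=G[x]$ are its bridges and its maximal 2-connected subgraphs. We identify them with their sets of positions. They satisfy $\sum_B(|B|-1)=k-1$. Every path from $r$ to a block $B$ enters it at the same position, called $\mathrm{top}(B)$. Every position other than $r$ is a non-top member of exactly one block, its *parent block*.

Call $B$ *big* if $\binom{|B|}2>R$ and *small* otherwise. A big block has at least three positions. It contains a neighbor $\pi(B)$ of $a=\mathrm{top}(B)$ such that $B\setminus\{a,\pi(B)\}$ is connected. Indeed, if $B\setminus\{a\}$ has no cut vertex, any neighbor of $a$ will do. Otherwise take an end block of $B\setminus\{a\}$. By 2-connectivity, one of its members other than its cut vertex is adjacent to $a$, and this member will do. We take the least admissible position as $\pi(B)$ and call it the *pin* of $B$.

Starting from a position, move repeatedly to the top of the parent block for as long as that block is small. Call the final position the *head*. A *unit* is the set of all positions with a given head. Let $Z$ be the union of the units that contain a pin, and let $Y=[k]\setminus Z$. Denote by $c$ the number of big blocks.

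**Lemma 4** *The following hold.*

1. *Every unit is connected, and every small block lies within one unit. A unit meets a big block in at most one position.*
2. *For big $B$, the set $B\cap Z$ is $\{\pi(B)\}$ or $\{\pi(B),\mathrm{top}(B)\}$.*
3. *The graphs $F[Z]$ and $F[Y]$ have at most $c+1$ components in total. Their position sets are determined by the root, the blocks and the pins.*

**Proof** The head is constant on each small block, and each position is joined to its head through small blocks. The non-top members of a big block are their own heads, and the head of its top is none of them. This proves the first claim.

A non-top member of a big block $B$ and a pin are both heads. If they share a unit, they coincide, and then the pin has parent block $B$. This proves the second claim.

By the choice of the pin, both $B\cap Z$ and $B\cap Y$ are connected for every big $B$. Together with the first claim, this determines the components. All edges between $Z$ and $Y$ lie in big blocks, and each big block links exactly two components. Since $F$ is connected, there are at most $c+1$ components. ■

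**Types and Contexts** The *type* of a tuple consists of its scale, its root, the position sets of its blocks, and its pins. There are at most $R+\log(8k/\epsilon)+1$ scales and $k^{O(k)}$ choices for the rest. The number $T$ of types therefore satisfies $T\lesssim1$. Discard all types with fewer than $\epsilon|\Omega|/T$ tuples, which loses mass at most $\epsilon$.

Fix a remaining type. Let $X$ be a uniform tuple of that type and let $F=G[X]$. We write $\mu(\cdot)$ for the mass function of $X$ or of any function of $X$, and $\mu(\cdot\mid\cdot)$ for conditional mass functions. By (2) we have $|U_D|(D/2)^{k-1}\le2^k|\Omega|$, and so
$$\mu(x)\lesssim\gamma,\qquad\text{where }\gamma=\frac1{|U_D|\,D^{k-1}}.\tag{3}$$

The *context* $\zeta$ consists of $X_Z$ together with the graphs that $F$ induces on all small blocks. Our summary lists about $2^\Psi$ random contexts. For each one it stores a small graph in which the units of $Y$ are sampled independently of one another.

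## 4. Analysis

We say that an event holds *typically* if it fails with probability $O(\epsilon/k)$, with an absolute constant. Let $\xi$ be a function of $X$ and let $Q\ge0$. Since $\mathbf E[Q(\xi)/\mu(\xi)]\le\sum Q$, Markov's inequality gives
$$\sum Q\lesssim1\quad\Longrightarrow\quad\text{typically }Q(\xi)\lesssim\mu(\xi).\tag{4}$$

**Sampling in Parts** The next lemma is used twice, once for contexts and once for units.

**Lemma 5** *Let $\xi_1,\dots,\xi_g,O$ be finite random variables with joint law $\nu$, and let $q_1,\dots,q_g$ be distributions. Suppose that, with probability at least $1-\beta$,*
$$\nu(\xi_i\mid\xi_1,\dots,\xi_{i-1},O)\le\lambda\,q_i(\xi_i)\quad\text{for all }i.\tag{5}$$
*Draw $N\ge2g\lambda/\epsilon^2$ points from each $q_i$, all independently. Let $\hat\nu(o)$ be the average of $\nu(\xi,o)/\prod_iq_i(\xi_i)$ over the $N^g$ ways of taking one point from each sample. Then*
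$$\mathbf E\sum_o|\hat\nu(o)-\nu(o)|\le2\beta+\epsilon.$$

**Proof** Let $\nu'$ be the restriction of $\nu$ to the event (5). The remainder has mass at most $\beta$, and its estimate has expected mass at most $\beta$. The estimate of $\nu'(o)$ is unbiased.

Fix $S\subseteq[g]$ and expand $\nu'(\xi,o)$ by the chain rule. Apply (5) to the factors in $S$ and sum out the other variables in decreasing order. This gives
$$\nu'(\xi_S,o)\le\nu(o)\,\lambda^{|S|}\prod_{i\in S}q_i(\xi_i).$$
Consider two combinations that use the same draw exactly in the coordinates of $S$. Such pairs form a fraction at most $N^{-|S|}$ of all pairs. Their terms are independent if $S$ is empty. Otherwise the expected product of their terms is
$$\sum_{\xi_S}\frac{\nu'(\xi_S,o)^2}{\prod_{i\in S}q_i(\xi_i)}\le\lambda^{|S|}\nu(o)^2 .$$
The variance of the estimate of $\nu'(o)$ is thus at most $\big((1+\lambda/N)^g-1\big)\nu(o)^2\le\epsilon^2\nu(o)^2$. Take square roots and sum over $o$. ■

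**The Number of Contexts** The exponent $\Psi$ enters through the following count.

**Lemma 6** *Let $O=(X_Y,F)$. Typically $\mu(\zeta\mid O)\lesssim2^\Psi\mu(\zeta)$.*

**Proof** A connected set of $t$ positions can be mapped into $V_D$ in at most $k^tnD^{t-1}$ ways that keep it connected. If it contains the root, $n$ can be replaced by $|U_D|$. By Lemma 4, the number of values of $X_Z$ times the number of values of $X_Y$ is therefore at most
$$k^k\gamma^{-1}(2n/D)^c\lesssim\gamma^{-1}2^{cR}.$$
Here we used $D_0<D<2n$ and $c\le k-1$.

Let $e_Z$ and $e_Y$ be the sums of $\binom{|B|}2$ over the small blocks in $Z$ and in $Y$. Given $X_Z$, the context has at most $2^{e_Y}$ values. Given $X_Y$, the graph $F$ has at most $2^{e_Z+2k}$ values, because each big block has at most two positions in $Z$.

The pair $(\zeta,O)$ determines $X$, so $\mu(\zeta,O)\lesssim\gamma$ by (3). Apply (4) to $\zeta$ and to $O$, with $Q$ uniform on their possible values. Typically,
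$$\frac{\mu(\zeta,O)}{\mu(\zeta)\mu(O)}\lesssim2^{cR+e_Y+e_Z}.$$
The exponent equals $\sum_B\min\big(\binom{|B|}2,R\big)$. Taking $t_B=|B|-1$ in (1) bounds it by $\Psi+k$. ■

**Cycles Force Proximity** Let $A$ be the adjacency matrix of the subgraph induced on $V_D$, and define
$$\kappa=\frac Dk\sum_{\ell=1}^k(A/D)^\ell.$$
This matrix is symmetric and nonnegative, and for $1\le\ell\le k$ it satisfies
$$\sum_w\kappa(v,w)\le D,\qquad A^\ell(v,w)\le kD^{\ell-1}\kappa(v,w).\tag{6}$$
In particular, for each $v$ at most $D/\kappa_0$ vertices $w$ have $\kappa(v,w)\ge\kappa_0$. The next lemma thus confines the members of a big block to a set of $\lesssim D$ vertices determined by its pin.

**Lemma 7** *There is $\kappa_0\in(0,1]$ with $1/\kappa_0\lesssim1$ such that, for each big block $B$ and each $i\in B\setminus\{\mathrm{top}(B),\pi(B)\}$, typically $\kappa(X_{\pi(B)},X_i)\ge\kappa_0$.*

**Proof** Write $a=\mathrm{top}(B)$ and $b=\pi(B)$. Terms with zero numerator are omitted from the sums below.

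The block contains a cycle through $a$ and $i$. Extend it to a connected spanning subgraph $H$ of $F$ with no other cycle. There are at most $k^k$ possibilities for $H$, and in each the path from $r$ meets the cycle first at $a$. Fix $H$, and let $\ell,\ell'$ be the lengths of the two arcs from $a$ to $i$. By (6), the sum of $1/\kappa(x_a,x_i)$ over the tuples of our type that contain $H$ is at most
$$|U_D|\,D^{k-\ell-\ell'}\max_v\sum_w\frac{A^\ell(v,w)A^{\ell'}(v,w)}{\kappa(v,w)}\le\frac k\gamma .$$
Summing over $H$ and using (3) gives $\mathbf E[1/\kappa(X_a,X_i)]\lesssim1$.

Next, $F$ has a path that runs from $r$ to $a$, then to $b$, and then within $B\setminus\{a\}$ to $i$. Extend it to a spanning tree, and let $\ell$ be the length of the part from $b$ to $i$. For a fixed tree, the sum of $\kappa(x_a,x_i)/\kappa(x_b,x_i)$ is at most
$$|U_D|\,D^{k-1-\ell}\max_{v,v'}\sum_w\frac{A^\ell(v',w)\,\kappa(v,w)}{\kappa(v',w)}\le\frac k\gamma .$$
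Summing over trees gives $\mathbf E[\kappa(X_a,X_i)/\kappa(X_b,X_i)]\lesssim1$. Apply Markov's inequality to both expectations and multiply the resulting bounds. ■

**Sampling the Units** For a unit $u\subseteq Y$, let $S_u(\zeta)$ be the set of $y\in V_D^{\,u}$ that satisfy the following conditions.

- The tuple $y$ induces the graph on $u$ prescribed by $\zeta$, and $y_r\in U_D$ if $r\in u$.
- For each big block $B$ with $\mathrm{top}(B)\in u$, the vertex $y_{\mathrm{top}(B)}$ is adjacent to $X_{\pi(B)}$.
- If the head $i$ of $u$ is not the root, then $\kappa(X_{\pi(B)},y_i)\ge\kappa_0$ for the parent block $B$ of $i$, which is big.

All pins belong to $Z$, so this set depends only on the context. By Lemma 7, typically $X_u\in S_u(\zeta)$. Write $X_{-u}$ for the coordinates outside $u$.

**Lemma 8** *For each unit $u\subseteq Y$, typically $|S_u(\zeta)|\;\mu(X_u\mid X_{-u},F)\lesssim1$.*

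**Proof** The pair $(X_{-u},F)$ determines $\zeta$. On the possible values of this pair define $Q=\gamma|S_u(\zeta)|$. We claim that $\sum Q\lesssim1$.

The quantity $\sum Q/\gamma$ counts triples $(x_{-u},F,y)$ with $y\in S_u(\zeta)$. The full tuple $(x_{-u},y)$ determines $F$ except for the edges leaving $u$. By Lemma 4 at most $k-1$ pairs can carry such an edge. Each full tuple therefore arises from at most $2^k$ triples.

To count full tuples, delete from $F$ the edges leaving $u$. For each big block $B$ that meets $u$, join its position in $u$ to $\pi(B)$. The new graph is connected, since $B\setminus u$ is connected and contains $\pi(B)$. The full tuple maps every edge of the new graph to an edge of $G$, with at most one exception. The exceptional pair is fixed by the type and by $u$, and on it $\kappa\ge\kappa_0$.

Summing over spanning trees and using (6), there are at most $k^{k-2}|U_D|D^{k-1}/\kappa_0$ full tuples. This proves the claim. By (4), typically $\gamma|S_u(\zeta)|\lesssim\mu(X_{-u},F)$. The lemma follows from $\mu(X_u\mid X_{-u},F)=\mu(X)/\mu(X_{-u},F)$ and (3). ■

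**Proof of the upper bounds in Theorem 2** Order the units of $Y$, and write $X_{<u}$ for the coordinates in the units before $u$. The triple $(X_{<u},\zeta,F)$ is a function of $(X_{-u},F)$, and hence
$$\mathbf E\,\frac{\mu(X_u\mid X_{<u},\zeta,F)}{\mu(X_u\mid X_{-u},F)}\le1 .$$
Let $q_u$ be uniform on $S_u(\zeta)$. Combine Markov's inequality with Lemmas 7 and 8 and take a union bound over the units. For some $\lambda\lesssim1$, with probability $1-O(\epsilon)$,
$$\mu(X_u\mid X_{<u},\zeta,F)\le\lambda\,q_u(X_u)\quad\text{for all units }u\subseteq Y.$$
Let $\beta(\zeta)$ be the conditional probability that this fails, so that $\mathbf E\beta(\zeta)=O(\epsilon)$.

*One context.* Apply Lemma 5 conditionally on $\zeta$, with output $F$. There are samples of $\lesssim1$ tuples for each unit whose estimate is within $2\beta(\zeta)+\epsilon$ of the conditional law of $F$. Normalizing the estimate at most doubles its error. If some $S_u(\zeta)$ is empty or the estimate is zero, any fixed distribution meets the doubled bound.

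Both $\mu$ and the $q_u$ are uniform. The normalized estimate is therefore the distribution of $G[x]$ over those sampled combinations $x$, completed by $X_Z$, that belong to our type. To compute it we need only the root, blocks and pins, the adjacencies and equalities among the sampled vertices and $X_Z$, and one bit per vertex for membership in $U_D$. Vertex names are not needed. This takes $\lesssim1$ bits.

*One type.* Apply Lemma 5 with $g=1$, $\xi_1=\zeta$, $q_1$ the law of $\zeta$, and $O=(X_Y,F)$. By Lemma 6, for some $N\lesssim2^\Psi$, the average of the conditional laws of $F$ over $N$ independent contexts has expected error $O(\epsilon)$. Replacing each conditional law by its short description adds expected error $O(\epsilon)$. Some choice of contexts thus describes the law of $F$ to within $O(\epsilon)$ in $\lesssim2^\Psi$ bits.

*All types.* Store such a description for each retained type, together with its mass rounded to precision $\epsilon/T$. The total error is $O(\epsilon)$ and the total length is $\lesssim2^\Psi$. The decoding rule does not depend on $G$. Rescaling $\epsilon$ gives $s(k,\rho,\epsilon)\lesssim2^\Psi$.

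Finally, minimum distance estimation over all descriptions gives $m(k,\rho,\epsilon)=O\big(\epsilon^{-2}s(k,\rho,\epsilon/4)\big)\lesssim2^\Psi$. ■

## 5. Lower Bounds

We hide a table with nearly $2^\Psi$ entries in a graph, in such a way that a typical graphlet reveals one entry. We may assume that $k$ is large and that $\tau\ge101\log k$. Otherwise $\Psi=O(k\log k)$ and there is nothing to prove.

We work with finite graphs whose vertices have rational masses summing to one. A sample consists of $k$ independent vertices, and two copies of one vertex are nonadjacent. Replacing each vertex by an independent set of proportional size gives an ordinary graph whose density is the probability that two sampled vertices are adjacent. As these sets grow, its graphlet distribution converges to that of a sample conditioned on being connected.

### 5.1 Clusters and Hubs

Put $\tau'=\lfloor\min(\tau,\,k-4\sqrt{k\log k})\rfloor$. Split $k$ into parts equal to $\tau'$ and a remainder. If the remainder is below $100\log k$, add it to another part. The resulting parts $t_1,\dots,t_c$ satisfy $c\ge2$ and
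$$100\log k\le t_i\le\min\big(2\tau,\ k-3\sqrt{k\log k}\big).$$
Scaling an optimal partition in (1) by $\tau'/\tau$ shows that limiting the parts to $\tau'$ loses at most $k(\tau-\tau')$. Merging the remainder loses $O(\log^2k)$. Hence
$$\sum_i\min(t_i^2/2,R)\ge\Psi-O\big(k\sqrt{\tau\log k}\big).\tag{7}$$

Set $\alpha_i=t_i/k$, $\beta_i=\max(\alpha_i,1/3)$ and $\eta=3^{-k}$, and choose a rational $\delta\in[48\rho,50\rho]$. Let $M_i$ be the power of two for which
$$\lambda_i:=\frac\eta{M_i\delta}\in[k\beta_i^k,\,2k\beta_i^k).$$
Then $\log M_i\ge R-k\log(3\beta_i)-\log(100k)$. This is at least one, because $R\ge5000\log^2k$, and $\beta_i>1/3$ forces $R>k^2/72$.

Define
$$\sigma_i=t_i-1-3\sqrt{t_i\log k},\qquad f(t)=k^{3t}\,2^{-t(t-1)/2}.$$
We have $\sigma_i\ge60\log k$, and $f$ is decreasing on $[\sigma_i,\infty)$. Let $L_i\ge2$ be the largest power of two with $L_i\le M_i$ and $L_if(\sigma_i)\le k^{-3}$. Put $L=\prod_iL_i$. At most two of the $\beta_i$ exceed $1/3$, so (7) gives
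$$\log L\ge\sum_i\Big(\min(t_i^2/2,R)-O\big(t_i\sqrt{t_i\log k}\big)-k\log(3\beta_i)\Big)\ge\Psi-O\big(k\sqrt{\tau\log k}\big).\tag{8}$$

For each $i\in[c]$ and each *label* $\ell\in[L_i]$, let $H_{i,\ell}$ be a graph on $k^3$ vertices, to be chosen in Lemma 10. Given a set $\mathcal S\subseteq\prod_i[L_i]$ of size $L/2$, build $G_{\mathcal S}$ from three ingredients.

- **Clusters.** There are $M_i$ clusters of kind $i$, equally many with each label. A cluster with label $\ell$ is a copy of $H_{i,\ell}$ with mass $\alpha_i\delta$, spread evenly.
- **Hubs.** There is one hub for every choice of one cluster of each kind whose labels form an element of $\mathcal S$. It is adjacent to all vertices of these clusters. The hubs share mass $\eta$ equally.
- **Filler.** The remaining mass is divided into equal, balanced, complete bipartite components, each of mass between $4\rho$ and $8\rho$.

There are no other edges. The clusters have total mass $\sum_i\alpha_i\eta/\lambda_i\le1/k$. The filler thus has mass at least $1/2$, and it alone makes the density at least $\rho$.

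### 5.2 Counting Connected Samples

**Lemma 9** *Conditioned on being connected, a sample from $G_{\mathcal S}$ contains exactly one hub with probability $1-O(1/k)$. Given this, the hub is uniform, and the other $k-1$ vertices are drawn independently by mass from its clusters.*

**Proof** Let $W_h$ be the probability that the sample is connected and has hubs in exactly $h$ positions. A sample with one hub is connected exactly when all other vertices lie in the clusters of that hub. These have total mass $\delta$. This proves the second claim and gives $W_1=k\eta\delta^{k-1}$.

A connected sample without a hub lies in one cluster or one filler component. Therefore
$$\frac{W_0}{W_1}\le\sum_i\frac{\alpha_i^k}{k\lambda_i}+\frac{(8\rho)^{k-1}}{k3^{-k}(48\rho)^{k-1}}=O(1/k).$$

For $h\ge2$, the hub positions are spanned by a tree in which neighboring hubs share a cluster. There are at most $k^{2h-1}$ choices of the positions and the tree. Assign to each tree edge $e$ the kind $i_e$ of a shared cluster.

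Since $|\mathcal S|=L/2$, the hubs adjacent to a given cluster of kind $i$ have mass at most $2\eta/M_i$. The other $k-h$ vertices lie in the clusters of the chosen hubs. These have mass at most
$$\delta\Big(1+\sum_e(1-\alpha_{i_e})\Big)\le\delta\prod_e(2-\alpha_{i_e}).$$
Summing over the assignments of kinds yields
$$\frac{W_h}{W_1}\le\Big(2k^2\sum_i\lambda_i(2-\alpha_i)^k\Big)^{h-1}.$$
If $\alpha_i\le1/3$, then $\beta_i(2-\alpha_i)\le2/3$. Otherwise $\beta_i(2-\alpha_i)=1-(1-\alpha_i)^2\le1-9(\log k)/k$. In both cases $\lambda_i(2-\alpha_i)^k\le2k^{-8}$. Hence $\sum_{h\ge2}W_h/W_1=O(k^{-5})$. ■

### 5.3 Reading the Labels

**Lemma 10** *There are graphs $H_{i,\ell}$ and a map from graphlets to $\prod_i[L_i]$ such that, for every $\mathcal S$ of size $L/2$, the image of a connected sample from $G_{\mathcal S}$ has a law within $\ell_1$ distance $O(1/k)$ of the uniform distribution on $\mathcal S$.*

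**Proof** Say that a graph *fits* $H$ if it equals $H[y]$ for some tuple $y$, with repetitions allowed. Given a graphlet, delete the unique vertex adjacent to all others. Look for labels $(\ell_1,\dots,\ell_c)$ and a bijection between the remaining components and the kinds, such that the component assigned to $i$ fits $H_{i,\ell_i}$. Output the labels if they are unique. If any step fails, output a fixed default.

Choose all $H_{i,\ell}$ independently and uniformly at random. Fix a tuple of true labels, and consider a hub with these labels together with $k-1$ independent vertices from its clusters. With probability $1-O(1/k)$ these vertices are distinct and, by the Chernoff bound, at least $\sigma_i$ of them have kind $i$ for every $i$.

Condition on such a choice of vertices. The graphs $F_1,\dots,F_c$ induced within the clusters are then independent and uniformly random. A uniform graph on $t$ vertices is disconnected with probability at most $t^2(3/4)^{t-2}$, as it must then contain a pair without a common neighbor. All $F_i$ are therefore connected with probability $1-O(1/k)$. Since $c\ge2$, the hub is the only vertex adjacent to all others.

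At most $k^{3t}$ labeled graphs on $t$ vertices fit a given graph on $k^3$ vertices. So $F_j$ fits any such graph independent of it with probability at most $f(\sigma_j)\le k^{-3}$. With probability $1-O(1/k)$, no $F_j$ fits the true cluster of another kind.

In that case, consider an incorrect solution, and let $J\ne\emptyset$ be the set of kinds with a wrong label. The kinds outside $J$ receive their own components, so the bijection permutes the components in $J$. The graphs with wrong labels are independent of $F_1,\dots,F_c$. The probability that such a solution exists is at most
$$\sum_{J\ne\emptyset}|J|!\prod_{i\in J}L_if(\sigma_i)\le\sum_{j\ge1}k^jk^{-3j}=O(k^{-2}).$$

We can thus fix the $H_{i,\ell}$ so that the error probability, averaged over all $L$ label tuples, is $O(1/k)$. Its average over any $\mathcal S$ of size $L/2$ is at most twice as large. Lemma 9 completes the proof. ■

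**Proof of the lower bounds in Theorem 2** By the Gilbert–Varshamov bound there are $2^{\Omega(L)}$ sets $\mathcal S$ of size $L/2$ with pairwise symmetric differences at least $L/4$. Their uniform distributions are at $\ell_1$ distance at least $1/2$ from one another. Applying a map cannot increase $\ell_1$ distance. By Lemma 10, sufficiently large blow-ups of the $G_{\mathcal S}$ therefore have graphlet distributions at pairwise distance at least $1/2-O(1/k)>2\epsilon$.

No distribution is within $\epsilon$ of two of them, so $s(k,\rho,\epsilon)=\Omega(L)$. A sequence of $m$ graphlets takes at most $2^{mk^2}$ values. The success probabilities of an estimator on these graphs thus sum to at most $2^{mk^2}$, and $m(k,\rho,\epsilon)=\Omega(L/k^2)$. Now apply (8). ■

## 6. Hashing

Our estimator uses the way in which graphlets are related to one another. Neither the histogram nor a short random hash value makes use of these relations, and both are costly even on dense graphs.

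**Theorem 11** *Suppose an estimator uses $m$ independent graphlets and attains $\ell_1$ error at most $1/5$, with probability at least $2/3$, on every graph of density at least $1/4$.*

1. *If it is the empirical histogram, then $m\ge2^{k^2/2-O(k\log k)}$.*
2. *Let $h$ be a random hash function from graphlets to $b$ bins, with uniform and pairwise independent values, drawn independently of the samples. If the estimator sees only $h$ and the hash values of the samples, then $mb\ge2^{k^2/2-O(k\log k)}$.*

**Proof** We may assume that $k$ is large. Take two sufficiently large typical random graphs, with edge probabilities $1/2$ and $1/2+10/k$. Their graphlet distributions $P$ and $P'$ are arbitrarily close to those of random $k$-vertex graphs with the same edge probabilities, conditioned on an event of probability $1-o(1)$. Both give every graphlet probability at most
$$p=2\,k!\,(1/2+10/k)^{\binom k2}=2^{-k^2/2+O(k\log k)}.$$
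The support of the histogram has true mass at most $mp$, which proves the first claim.

Before conditioning, the mean edge counts differ by $5(k-1)$ and the standard deviations are at most $k/\sqrt8$. Chebyshev's inequality gives $\|P-P'\|_1>1$. The estimator must therefore distinguish $P$ from $P'$ with constant advantage.

By pairwise independence, the expected $\chi^2$ divergence of the hashed version of $P$ from the uniform distribution on the bins is at most $b\|P\|_2^2\le bp$. The joint law of $h$ and the $m$ hash values thus has Kullback–Leibler divergence $O(mbp)$ from that of $h$ and $m$ independent uniform bins. The same holds for $P'$. By Pinsker's inequality, $mbp$ is bounded below by a positive constant. ■

Hashing *after* estimation preserves the accuracy of the estimate. Merging bins cannot increase $\ell_1$ distance, so one estimate from Theorem 2 approximates the hashed distribution for every hash function at once.

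## 7. Discussion

We have determined the leading exponent of the cost of learning or storing a connected graphlet distribution, at fixed small $\ell_1$ error, whenever $\log(1/\rho)\gg\log^2k$. The cost is set by the number of ways in which a graphlet can combine distinguishable dense clusters. This is far below the number of graphlets unless the density is about $2^{-k^2/2}$ or less.

The bounds are worst-case over graphs of all sizes, and the graphs of Section 5 are exponentially large in $k$. A small graph may be cheaper to store outright. For $\log(1/\rho)=O(\log^2k)$ we obtain the upper bound $2^{O(k\log k)}$ at fixed error, but no matching lower bound. Finally, our estimator searches over all short descriptions. We leave open whether the same sample size can be attained in time polynomial in that size.
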